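# Predetermined Snapshot Schedules for Warm-Started S³LDBO: The Optimal Evaluation Cost Is $\Theta(\kappa^{7/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm S³LDBO for decentralized bilevel optimization tosses a coin in each iteration to decide whether the agents refresh their derivatives. We determine how much can be gained by choosing the refresh times differently. We construct a periodic schedule under which the algorithm, with constant stepsizes and no momentum, finds an $\varepsilon$-stationary point using $O(\sqrt\kappa+\kappa^{7/2}V_0/\varepsilon)$ evaluations per agent on every connected network. Here $\kappa$ is the condition number and $V_0$ is the initial error. This result assumes a warm start and a bounded initial gap, and it uses a unit correction weight and a doubled projection radius. Conversely, for ergodic guarantees proportional to the initial error, no constant stepsizes and no schedule drawn independently of the problem can lower the exponent $7/2$. For the original coin the exponent is at least $4$, whatever its probability.

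## I. Introduction

When networked agents jointly tune hyperparameters or learn a shared representation, much of their time goes into evaluating derivatives. Reusing old derivatives makes an iteration cheaper, but it may force smaller stepsizes. Whether reuse lowers the total work is therefore a question about both effects together.

We study this question for the decentralized bilevel optimization problem
$$
\min_{x}\ \Phi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_y f(x,y),\tag{1}
$$
where $F=\frac1n\sum_iF_i$, $f=\frac1n\sum_if_i$, and agent $i$ holds $F_i$ and $f_i$. Throughout, $\kappa$ is the largest Lipschitz constant of the problem divided by the strong convexity modulus of $f(x,\cdot)$, and $\varepsilon$ bounds the *squared* norm of $\nabla\Phi$.

### A. Related work

*a) Bilevel optimization.* Single-loop methods such as SOBA [3] update $x$, $y$ and an auxiliary vector $v$ together. With a warm lower-level start, their complexity was reduced to $O(\kappa^5/\varepsilon)$ in [4] and to $O(\kappa^4/\varepsilon)$ in [5]. A double-loop method with Nesterov acceleration attains $\tilde O(\kappa^{7/2}/\varepsilon)$, and deterministic first-order methods need $\Omega(\kappa^{5/2}/\varepsilon)$ queries [6]. These results concern a single machine.

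*b) Decentralized bilevel optimization.* SLDBO [7] combines SOBA with gradient tracking and a projection of $v$. Yin, Dong, Ma, Wang and Yang [1] added the snapshot technique of [8]. Their algorithm, S³LDBO, evaluates derivatives with probability $p$ per iteration and keeps the $O(1/K)$ ergodic rate. Its admissible stepsizes shrink with $p$, and [1] does not determine the smallest total number of evaluations that skipping can achieve.

*c) Long gradient steps.* Chebyshev stepsizes accelerate gradient descent on quadratics [9]. Lebedev and Finogenov [10] found a stable order for them, and Agarwal, Goel and Zhang [11] showed that it amplifies additive errors by $O(\kappa^{1+1/\ln4}\log\kappa)$. The binary tree in our construction, and the way we split products along it, come from these two papers. Chebyshev blocks are applied to single-level nonconvex problems in [12], and the error sensitivity of long steps is also studied in [15], [16]. On general smooth strongly convex functions, predetermined steps attain about $\kappa^{0.786}$ iterations per digit [13] and essentially no better [14].

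### B. Main results

Our contributions are as follows.

- We construct $O(\sqrt\kappa)$ *integer* step lengths that contract every quadratic of condition number $\kappa$ by a constant factor. Their time-weighted response to gradient errors is $O(\kappa)$, the same order as for ordinary gradient descent (Theorem 1).
- Using these integers as waiting times between snapshots, we show that warm-started S³LDBO has evaluation cost $O(\kappa^{7/2})$ (Theorem 2). This improves the single-loop exponent of [5]. It matches the double-loop exponent of [6], with no logarithm and no dependence on the network.
- We prove that every problem-independent schedule with constant stepsizes has evaluation cost $\Omega(\kappa^{7/2})$, and that the coin of [1] has cost $\Omega(\kappa^4)$ for every $p$ (Theorem 3). The cost, given in Definition 1, refers to ergodic guarantees proportional to the initial error.

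Reusing a direction for $\tau$ iterations amounts to one step that is $\tau$ times longer, so skipping can act as acceleration. The difficulty is that the lower-level problem moves with $x$ and is not quadratic. Any extra amplification of these perturbations would force a smaller upper-level stepsize in our analysis, and Theorem 1 removes that loss. Our lower bounds concern this family of algorithms, not arbitrary methods.

### C. Organization

Section II gives the assumptions and basic estimates. Section III constructs the schedule and states the results. Section IV concludes, and the Appendix contains the proofs.

## II. Preliminaries

Subscripts $1$ and $2$ denote derivatives in $x$ and $y$. We use Euclidean and operator norms. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve absolute constants only. For vectors $a=(a_1,\dots,a_n)$ held by the agents, let $\bar a$ be their mean and $\operatorname{dev}(a)=\max_i\|a_i-\bar a\|$.

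We use the assumptions of [1], after dividing all functions by the largest of the constants appearing there.

**Assumption 1.** The function $f(x,\cdot)$ is $\sigma$-strongly convex, with $\sigma=1/\kappa$. The maps $\nabla F_i$, $\nabla f_i$, $\nabla^2_{12}f_i$ and $\nabla^2_{22}f_i$ are $1$-Lipschitz. Moreover, $\|\nabla_2F(x,y^*(x))\|\le1$ for all $x$, and $\Phi^*:=\inf\Phi>-\infty$.

**Assumption 2 (Network topology).** The mixing matrix $W=(w_{ij})$ is nonnegative, symmetric and doubly stochastic, and $\rho:=\|W-\mathbf 1\mathbf 1^\top/n\|<1$.

For $u=(x,y,v)$, define the local direction
$$
D_i(u)=\big(\nabla_1F_i-\nabla^2_{12}f_i\,v,\ \ \nabla_2f_i,\ \ \nabla^2_{22}f_i\,v-\nabla_2F_i\big),
$$
with derivatives taken at $(x,y)$. Let $D=(D_x,D_y,D_v)=\frac1n\sum_iD_i$. Let $v^*(x)$ solve $D_v(x,y^*(x),v)=0$, so that $\nabla\Phi(x)=D_x(x,y^*(x),v^*(x))$.

**Lemma 1.** Under Assumption 1, the following hold.

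(a) $\|v^*(x)\|\le\kappa$, the map $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi$ is $C\kappa^3$-Lipschitz.

(b) If $\|v\|\le2\kappa$, then $\|D_i(u)-D_i(u')\|\lesssim\kappa\|x-x'\|+\kappa\|y-y'\|+\|v-v'\|$.

(c) $\|v-v^*(x)\|+\|D_x(u)-\nabla\Phi(x)\|\lesssim\kappa^3\|D_y(u)\|+\kappa\|D_v(u)\|$.

(d) $\|\nabla\Phi(x)\|\le3\kappa+\Phi(x)-\Phi^*$.

*Proof.* The Lipschitz bounds in (a) are [2, Lemma 2.2]. The bound on $v^*$ and part (b) follow directly from Assumption 1.

For (c), strong convexity gives $\|y-y^*\|\le\kappa\|D_y(u)\|$. Also, $D_v(u)=\nabla^2_{22}f(x,y)(v-v^*)+D_v(x,y,v^*)$, and the last term is at most $2\kappa\|y-y^*\|$ in norm. This bounds $v-v^*$, and (b) then bounds $D_x-\nabla\Phi$.

For (d), $\nabla\Phi$ is the sum of the $2\kappa$-Lipschitz map $\nabla_1F(x,y^*(x))$ and a term of norm at most $\kappa$. Hence $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le2\kappa\|x'-x\|+2\kappa$. Integrate along the unit segment in the direction $-\nabla\Phi(x)$. ∎

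## III. The Scheduled S³LDBO Algorithm

### A. Algorithm development

Let $\Gamma=\operatorname{diag}(\alpha I,\beta I,\eta I)$, and let $\mathcal P_r$ project the $v$-block onto the ball of radius $r$. Given bits $\xi^k\in\{0,1\}$ and a weight $\omega$, the iteration is
$$
\begin{aligned}
d_i^{k+1}&=\xi^kD_i(u_i^k)+(1-\xi^k)d_i^k,\\
z_i^k&=t_i^k+\omega\,(d_i^{k+1}-d_i^k),\\
u_i^{k+1}&=\mathcal P_r\Big[\sum\nolimits_jw_{ij}(u_j^k-\Gamma z_j^k)\Big],\\
t_i^{k+1}&=\sum\nolimits_jw_{ij}(t_j^k+d_j^{k+1}-d_j^k),
\end{aligned}\tag{2}
$$
with $d_i^0=0$ and $\bar t^0=0$. An iteration with $\xi^k=1$ is a *snapshot* and costs each agent one evaluation of $D_i$. We compare two ways of choosing the bits.

- **The coin.** The $\xi^k$ are independent Bernoulli$(p)$ variables and $\omega=1/p$. With $t^0=0$ and $r=\kappa$, this is Algorithm 1 of [1].
- **A schedule.** The sequence $(\xi^k)$ is deterministic or random, with $\xi^0=1$, and $\omega=1$. Its law may depend on $\kappa$ and $W$, but not otherwise on the problem or the starting point.

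We describe our schedule by a *word*, that is, a finite sequence of positive integers. The word $S_\ell$ is empty for $\ell\le0$. For $\ell\ge1$ it is built in three steps.

*Step 1: the tree.* Take a binary tree whose root has level $\ell$ and label $2$. A node with label $c$ has left and right children one level lower, with labels
$$c_-=2c-2\sqrt{c^2-c}\in(1,2],\qquad c_+=2c+2\sqrt{c^2-c}.$$
The leaves have level $0$. The leaf with the $j$th largest label has *rank* $j$.

*Step 2: the cells.* The *core* of a leaf with label $h$ is the letter $\lfloor h\rfloor$ followed by seven ones. If the leaf has rank $j$, its *cell* is
$$
S_{\ell(j)}\cdot\text{core}\cdot S_{\ell(j)},\qquad\ell(j)=\ell-6-\lceil\tfrac98\log_2j\rceil,
$$
where the dot denotes concatenation.

*Step 3: the word.* Set
$$
S_\ell=S_{\ell-6}\cdot(\text{cells of all leaves but the last, from left to right})\cdot S_{\ell-6}.\tag{3}
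$$

The leaf labels are Chebyshev steps, and the seven ones compensate for rounding. We call the smaller copies of $S$ in (3), including those inside cells, *dampers*. They suppress errors before and after each long step.

### B. Convergence results and lower bounds

All proofs are in the Appendix. For a word $(\tau_1,\dots,\tau_N)$ with sum $T$, write $\|e\|_\tau=(T^{-1}\sum_{j\le N}\tau_j\|e_j\|^2)^{1/2}$.

**Theorem 1 (Stable integer steps).** For $\ell\ge1$, the word $S_\ell=(\tau_1,\dots,\tau_N)$ has $N\le16\cdot2^\ell$ and $4^{\ell-1}\le T\le8\cdot4^\ell$. Let $H$ be symmetric with spectrum in $[64\cdot4^{-\ell},1/8]$, and let $e_{j+1}=(I-\tau_jH)e_j+\tau_jq_j$. Then
$$
\|e\|_\tau\lesssim\|e_1\|+T\|q\|_\tau,\qquad\|e_{N+1}\|\le\tfrac14\|e_1\|+CT\|q\|_\tau.\tag{4}
$$

*Remark 1.* Take $4^\ell\asymp\kappa$, and suppose that the additive errors satisfy $\|\tau_jq_j\|\le1$. Then $\|q\|_\tau^2\le N/T$. Since $\|e_j\|\le\sqrt T\|e\|_\tau$, the errors move every iterate by $O(T\sqrt N)=O(\kappa^{5/4})$, even if the word is repeated indefinitely. The corresponding exponent proved in [11] for the undamped order is about $1.72$.

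We measure the starting point by $\Delta_0=\Phi(\bar x^0)-\Phi^*$ and
$$
E_0=\kappa^3\|D_y(\bar u^0)\|+\kappa\|D_v(\bar u^0)\|+\kappa^5\operatorname{dev}(u^0)+\operatorname{dev}\big((t_i^0+D_i(u_i^0))_i\big).
$$

**Theorem 2 (Upper bound).** There is an absolute constant $\delta\in(0,1/2)$ with the following property under Assumptions 1 and 2. Let $m$ and $\ell$ be the least positive integers with $\sqrt n\rho^m\le\delta^2\kappa^{-10}$ and $4^\ell\ge512\kappa$. Set
$$
\beta=\eta=\frac1{8m},\qquad\alpha=\frac{\delta\beta}{\kappa^4},\qquad r\ge2\kappa.
$$
Use the schedule whose gaps between snapshots are $m\tau_1,\dots,m\tau_N$, repeated periodically, where $(\tau_j)=S_\ell$. If $\Delta_0\le\kappa$ and $E_0\le\delta^2\kappa$, then
$$
\sum_{k\ge0}\Big(\|\nabla\Phi(\bar x^k)\|^2+\operatorname{dev}(u^k)^2\Big)\lesssim m\kappa^4V_0,\qquad V_0:=\Delta_0+\kappa^{-3}E_0^2.\tag{5}
$$
The first $K$ iterations contain $O(\sqrt\kappa+K/(m\sqrt\kappa))$ snapshots.

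Thus a uniformly chosen iterate among the first $K=O(1+m\kappa^4V_0/\varepsilon)$ is $\varepsilon$-stationary in the sense of [1]: its expected squared hypergradient plus consensus error is at most $\varepsilon$. Each agent makes $O(\sqrt\kappa+\kappa^{7/2}V_0/\varepsilon)$ evaluations. The network enters only the number of iterations, through $m=O(\log(2n\kappa)/(1-\rho))$.

*Remark 2.* The warm start is a one-time cost. With $x$ frozen, the agents can run gradient descent in $y$ and then in $v$, averaging by gossip between evaluations. Each stage needs $O(\kappa)$ evaluations per digit. Agent $i$ then takes $t_i^0$ to be its gossip estimate of the mean direction minus its own direction.

The next definition is modelled on the bound $2V_0/(\alpha K)$ in [1], where $V_0$ is the initial value of a Lyapunov function.

**Definition 1.** Fix $\kappa$, $W$, the stepsizes, the radius, and a coin or a schedule. This configuration has *rate constant* $\mathcal C<\infty$ if, for some $\mathcal C'<\infty$ and $\varepsilon_0>0$,
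$$
\mathbb E\sum_{k\ge0}\|\nabla\Phi(\bar x^k)\|^2\le\mathcal C\Delta_0+\mathcal C'E_0^2\tag{6}
$$
for every problem satisfying Assumption 1 and every start with $\Delta_0+E_0\le\varepsilon_0$. Let $N_K=\sum_{k<K}\xi^k$ and $p=\liminf_K\mathbb EN_K/K$. The *evaluation cost* is $p\,\mathcal C$.

When $E_0$ is negligible, (6) certifies accuracy $\varepsilon$ after $\mathcal C\Delta_0/\varepsilon$ iterations, of which an asymptotic fraction at least $p$ are snapshots in expectation. The constant $\mathcal C'$ may be arbitrarily large, so a very accurate warm start does not avoid the following bounds.

**Theorem 3 (Lower bounds).** Let $\kappa\ge10$, $\alpha,\beta,\eta>0$ and $r\ge\kappa$, and let $W$ satisfy Assumption 2.

(a) Every schedule with rate constant $\mathcal C$ satisfies $\mathcal C\gtrsim\kappa^4$ and $p\,\mathcal C\gtrsim\kappa^{7/2}$.

(b) Every coin with $p\in(0,1]$ and rate constant $\mathcal C$ satisfies $p\,\mathcal C\gtrsim\kappa^4$.

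By Theorems 2 and 3, the optimal evaluation cost over schedules is $\Theta(\kappa^{7/2})$ on every network.

*Remark 3.* The proof of (5) uses only (4) and $T\asymp\kappa$, which also hold for the word of $\lceil16\kappa\rceil$ ones. If $\rho=0$, then $m=1$ and that word never skips. In this case the best schedule saves a factor $\Theta(\sqrt\kappa)$ over the best-tuned method without skipping, and its number of iterations is also of optimal order.

## IV. Concluding Remarks

The timing of the snapshots changes the complexity of S³LDBO. In the sense of Definition 1, independent coin tosses cannot lower the exponent of $\kappa$ below $4$, a periodic schedule reaches $7/2$, and no problem-independent schedule goes further. Our constants are large, and we make no claim about practical performance. We have not settled cold starts, rules that choose snapshots from observed derivatives, or the best dependence of the number of iterations on $\rho$.

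## Appendix: Complete Proofs

### 1) Notation, constants, and roadmap

Write $\langle t\rangle=\max\{1,t\}$ and fix $\lambda\in(0,1/8]$. For a word $S=(\tau_1,\dots,\tau_N)$, let $\pi_{l,j}=\prod_{l<i<j}(1-\tau_i\lambda)$ and $\pi(S)=\pi_{0,N+1}$. Define
$$
A(S)=\sum_j\tau_j\pi_{0,j}^2,\qquad B(S)=\sum_l\tau_l\pi_{l,N+1}^2,\qquad Q(S)=\sum_{l<j}\tau_l\tau_j\pi_{l,j}^2.
$$
Under concatenation, $A(S\cdot S')=A(S)+\pi(S)^2A(S')$ and $B(S\cdot S')=B(S')+\pi(S')^2B(S)$. Also,
$$
Q(S^1\cdots S^s)=\sum_iQ(S^i)+\sum_{i<i'}B(S^i)\,\pi(S^{i+1}\cdots S^{i'-1})^2A(S^{i'}).\tag{7}
$$

A node $\mathcal A$ of level $i$ and label $c$ has *weight* $|\mathcal A|=4^ic$. Since $c_-+c_+=c_-c_+=4c$, the weight of a node is the sum of the labels of its leaves. The same identities give, by induction on $i$,
$$
\prod_{\text{leaves of }\mathcal A}(1-h\sin^2\vartheta)=1-c\sin^2(2^i\vartheta),\qquad\vartheta\in\mathbb C.\tag{8}
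$$
At the root this equals $\cos(2^{\ell+1}\vartheta)$. Hence the leaf of rank $j$ satisfies
$$
h=\sin^{-2}\frac{(2j-1)\pi}{2^{\ell+2}}\asymp\frac{4^\ell}{j^2},\qquad4^{\ell(j)}\asymp\frac{h}{j^{1/4}}.\tag{9}
$$

*Roadmap.* Part 2 bounds $\pi$, $A$, $B$ and $Q$ for $S_\ell$ and proves Theorem 1. Parts 3 and 4 apply (4) to the residuals $D_y$ and $D_v$, one period at a time. Part 5 tests (6) on three families of examples.

### 2) Some lemmas for the schedule, and the proof of Theorem 1

Let $\pi_{\mathcal A}$ be the product of $\pi(\text{core})$ over the leaves of $\mathcal A$.

**Lemma A.1.** A node $\mathcal A$ with label $c$ satisfies $|\pi_{\mathcal A}|\le\min\{\langle c-1\rangle,\langle4|\mathcal A|\lambda\rangle\}$. In particular, $|\pi_{\mathcal A}|\le1$ for the root and for every left child.

*Proof.* We absorb the rounding error by moving $\lambda$ into the complex plane. Put $\vartheta=\arcsin\sqrt\lambda+\mathrm i\lambda$ and $z=\sin^2\vartheta$. Then
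$$
\operatorname{Re}z=\lambda-(1-2\lambda)\sinh^2\lambda\in[\lambda-\lambda^2,\lambda],\qquad\operatorname{Im}z=\sqrt{\lambda(1-\lambda)}\sinh2\lambda\ge\lambda^{3/2}.
$$
Therefore $|1-\lfloor h\rfloor\lambda|\le|1-h\operatorname{Re}z|+\lambda+h\lambda^2$. If $h\lambda\le1/2$, then $\lambda+h\lambda^2\le3\lambda|1-h\operatorname{Re}z|$. Otherwise $\lambda+h\lambda^2\le3\sqrt\lambda\,h\operatorname{Im}z$, and we apply the Cauchy–Schwarz inequality. In both cases,
$$|1-\lfloor h\rfloor\lambda|\le e^{5\lambda}|1-hz|.$$
Let $i$ be the level of $\mathcal A$ and $w=2^i\vartheta$. By (8) and $(1-\lambda)^7\le e^{-7\lambda}$,
$$|\pi_{\mathcal A}|\le e^{-2\operatorname{Im}w}\,|1-c\sin^2w|.$$
Writing $1-c\sin^2w=1-\frac c2+\frac c2\cos2w$ gives $|\pi_{\mathcal A}|\le|1-\frac c2|+\frac c2=\langle c-1\rangle$.

Next, $|\sin w|\le|w|e^{\operatorname{Im}w}$ and $|w|^2\le3\cdot4^i\lambda$, so $|\pi_{\mathcal A}|\le1+3|\mathcal A|\lambda$. This proves the second bound if $|\mathcal A|\lambda\ge1$. If $|\mathcal A|\lambda<1$, every factor of $\pi_{\mathcal A}$ lies in $[0,1]$. ∎

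**Lemma A.2.** The following hold, with all products taken over cores and in absolute value.

(a) The last leaf of a node $\mathcal A$ has label at least $|\mathcal A|/4$.

(b) The product over the leaves preceding a given leaf is at most $1$. For the last leaf of the tree, it is at most $1/4$ if $4^\ell\lambda\ge64$.

(c) Take two leaves, and let $\mathcal A$ be the left child of their lowest common ancestor. The product over the leaves strictly between them is at most $\langle4|\mathcal A|\lambda\rangle$. It is at most $1$ if the first leaf is the last leaf of $\mathcal A$.

*Proof.* (a) A right child carries a fraction $c_+/(4c)\ge1-1/(2c)$ of its parent's weight, and $c_+\ge2c$. The last leaf thus carries a fraction at least $\prod_{q\ge1}(1-2^{-q})>1/4$.

(b) The preceding leaves form a disjoint union of left children, so Lemma A.1 gives the first claim. By (a), the last leaf has $\lfloor h\rfloor\ge4^\ell/2$. If $4^\ell\lambda\ge64$, its core has $|\pi|\ge31(7/8)^7>4$, whereas the product over all leaves is at most $1$.

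(c) The intermediate leaves outside $\mathcal A$ form a disjoint union of left children. Those inside $\mathcal A$ form the right siblings of nodes on the path from $\mathcal A$ down to the first leaf. Let $\mathcal B$ have children $\mathcal B_-$ and $\mathcal B_+$. Since $c_+-1=|\mathcal B_+|/|\mathcal B_-|$, Lemma A.1 gives
$$
|\pi_{\mathcal B_+}|\le\min\Big\{\frac{|\mathcal B|}{|\mathcal B_-|},\langle4|\mathcal B|\lambda\rangle\Big\}\le\frac{\langle4|\mathcal B|\lambda\rangle}{\langle4|\mathcal B_-|\lambda\rangle}.
$$
Weights decrease along the path, so these bounds telescope. ∎

**Lemma A.3.** For every integer $\ell$, we have $|\pi(S_\ell)|\le1$, and $|\pi(S_\ell)|\le1/4$ if $4^\ell\lambda\ge64$. Moreover,
$$
|\pi(S_\ell)|\lesssim\langle4^\ell\lambda\rangle^{-2},\qquad A(S_\ell)+B(S_\ell)\lesssim\min\{4^\ell,1/\lambda\}.
$$

*Proof.* Induction and Lemma A.2(b) give the first two claims, together with $|\pi(S_\ell)|\le\pi(S_{\ell-6})^2$. Hence $|\pi(S_\ell)|\le4^{-2^q}$ whenever $q\ge0$ and $4^{\ell-6q}\lambda\ge64$. This implies the third claim.

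Let $M_\ell\ge1$ be the largest value of $|\pi|$ over prefixes and suffixes of the words $S_{\ell'}$ with $\ell'\le\ell$. Call a prefix or suffix of $S_\ell$ *long* if it contains the outer copy of $S_{\ell-6}$ at its end of (3). The rest of it consists of complete dampers, at most one incomplete damper, and letters from cores.

By Lemma A.2, the letters from cores contribute $O(\langle4^\ell\lambda\rangle)$. Indeed, completing the last core of a prefix changes the product by a factor at most $(8/7)^7$, and an incomplete first core of a suffix contains only ones. A long prefix or suffix therefore satisfies
$$
|\pi|\lesssim M_{\ell-1}|\pi(S_{\ell-6})|\langle4^\ell\lambda\rangle\lesssim M_{\ell-1}/\langle4^\ell\lambda\rangle.\tag{10}
$$
Thus $M_\ell\le M_{\ell-1}\max\{1,C/\langle4^\ell\lambda\rangle\}$. Every letter of $S_\ell$ is at most $2\cdot4^\ell$, so $M_\ell=1$ when $4^\ell\lambda\le1/2$. It follows that $M_\ell$ increases only at the boundedly many levels with $1/2<4^\ell\lambda<C$, and hence $M_\ell\lesssim1$.

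The letters of $S_\ell$ sum to $O(4^\ell)$, by the direct count (12) below. So (10) gives $A(S_\ell)\le A(S_{\ell-6})+C4^\ell\langle4^\ell\lambda\rangle^{-2}$, and likewise for $B$. Summing over levels completes the proof. ∎

**Lemma A.4.** $Q(S_\ell)\lesssim16^\ell$.

*Proof.* Consider a leaf with label $h$, rank $j$ and damper $S'=S_{\ell(j)}$. By (9) and Lemma A.3,
$$
|\pi(S')|\langle h\lambda\rangle\lesssim j^{1/4},\qquad A(S')+B(S')\lesssim h/\langle h\lambda\rangle.\tag{11}
$$
Its core has $|\pi|\le\langle h\lambda\rangle$, $A\lesssim h\langle h\lambda\rangle$ and $B+Q\lesssim h$. The concatenation rules give
$$
A(\text{cell})+B(\text{cell})\lesssim j^{1/4}h\lesssim4^\ell j^{-7/4},\qquad Q(\text{cell})\le2Q(S')+Ch^2.
$$

We claim that the cells strictly between this leaf and any later leaf have $|\pi|\lesssim j^{1/4}$. Let $\mathcal A$ be as in Lemma A.2(c). If our leaf is the last leaf of $\mathcal A$, the product is at most $1$. Otherwise the intermediate cells include that of the last leaf of $\mathcal A$. Its label satisfies $h'\ge|\mathcal A|/4\ge h/4$, so its rank is $O(j)$. The cores contribute $O(\langle h'\lambda\rangle)$, and (11) for that leaf proves the claim.

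Apply (7) to the pieces in (3). The claim, with the omitted last leaf as the later leaf, also covers the product between a cell and the final damper. The product between the first damper and any later piece is at most $1$. The cross terms therefore total at most
$$
C\,16^\ell\Big(1+\sum_jj^{-7/4+1/2}\Big)\Big(1+\sum_jj^{-7/4}\Big)\lesssim16^\ell.
$$
Consequently,
$$Q(S_\ell)\le2Q(S_{\ell-6})+2\sum_jQ(S_{\ell(j)})+C16^\ell.$$
Since $2\cdot16^{-6}(1+\sum_jj^{-9/2})<1/2$, induction gives $Q(S_\ell)\le2C16^\ell$. ∎

*Proof of Theorem 1.* We have $2^{\ell(j)}\le2^{\ell-6}j^{-9/8}$ and $\sum_jj^{-9/8}\le9$. Induction in (3) gives
$$
\begin{aligned}
N&\le8\cdot2^\ell+20\cdot16\cdot2^{\ell-6}\le16\cdot2^\ell,\\
T&\le2\cdot4^\ell+7\cdot2^\ell+20\cdot8\cdot4^{\ell-6}\le8\cdot4^\ell.
\end{aligned}\tag{12}
$$
The cores below the left child of the root already sum to at least $4^{\ell-1}$.

Diagonalize $H$. In a coordinate with eigenvalue $\lambda$, we have $e_j=\pi_{0,j}e_1+\sum_{l<j}\tau_l\pi_{l,j}q_l$. By the Cauchy–Schwarz inequality,
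$$
\sum_j\tau_je_j^2\le2Ae_1^2+2Q\sum_l\tau_lq_l^2,\qquad\big(e_{N+1}-\pi(S_\ell)e_1\big)^2\le B\sum_l\tau_lq_l^2.
$$
Insert Lemmas A.3 and A.4 and sum over the coordinates to obtain (4). ∎

### 3) A lemma for one period

We use the parameters of Theorem 2, so $T\asymp\kappa$. Until $\delta$ is fixed in Part 4, implicit constants do not depend on it. Put
$$a=\delta\kappa^{-4},\qquad\theta=\delta^2\kappa^{-10},\qquad\gamma=\alpha mT\asymp\delta\kappa^{-3}.$$
Number the snapshots of a period by $j=1,\dots,N$, and give the next snapshot the number $N+1$. In this part, $u_j$ and $z_j$ denote the families of all agents' vectors at snapshot $j$. Define
$$
g_j=D(\bar u_j),\quad Y_j=\kappa^3\|g_{y,j}\|,\quad Z_j=\kappa\|g_{v,j}\|,\quad\zeta_j=\operatorname{dev}(z_j)+\theta^{-1/2}\operatorname{dev}(u_j).
$$
Finally, let $G=\|\nabla\Phi(\bar x_1)\|$, $E=Y_1+Z_1+\zeta_1$ and $U=\delta(G+E)$.

**Lemma A.5.** Let $\delta$ be sufficiently small. If $G\le5\kappa$ and $E\le\delta^{3/4}\kappa$, then
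$$
\begin{aligned}
Y_{N+1}&\le\tfrac12Y_1+CU,\\
Z_{N+1}&\le\tfrac12Z_1+C(Y_1+U),\\
\zeta_{N+1}&\le\tfrac12\zeta_1+C(Y_1+Z_1+U),
\end{aligned}\tag{13}
$$
and
$$
\Phi(\bar x_{N+1})\le\Phi(\bar x_1)-\tfrac\gamma2G^2+C\gamma E^2.\tag{14}
$$
Moreover, $\|\nabla\Phi(\bar x^k)\|+\operatorname{dev}(u^k)\lesssim G+E$ at every iteration of the period.

*Proof.* We prove the following statement by induction on $J\le N+1$.

> $(\mathrm H_J)$ From snapshot $1$ to snapshot $J$, the projection changes no point, every agent has $\|v\|\le2\kappa$, and $(\bar x,\bar y)$ stays within $\sqrt\delta/\kappa$ of $(\bar x_1,\bar y_1)$.

At snapshot $1$, Lemma 1(a),(c) give $\|v\|\le\kappa+CE$ for every agent, so $(\mathrm H_1)$ holds. Assume $(\mathrm H_J)$ for some $J\le N$.

*Step 1: the network.* Averaging (2) gives $\bar t^k=\bar d^k$. Hence $\bar z_j$ is the mean of the local directions at snapshot $j$, and Lemma 1(b) gives
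$$
\|\bar z_j-g_j\|\lesssim\kappa\operatorname{dev}(u_j)\le a\zeta_j,\qquad j\le J.\tag{15}
$$
Until the projection acts, the state $s\le m\tau_j$ iterations after snapshot $j$ is
$$W^s(u_j-s\Gamma z_j).\tag{16}$$
Multiplication by $W$ does not increase $\operatorname{dev}$, and multiplication by $W^m$ shrinks it by the factor $\sqrt n\rho^m\le\theta$. With $q=\lfloor s/m\rfloor$, the deviation of (16) is thus at most $\theta^q(\operatorname{dev}(u_j)+\frac{q+1}8\operatorname{dev}(z_j))$. This is at most $\zeta_j$ for all $s$, and at most $\theta\zeta_j$ for $s=m\tau_j$.

For $j<J$, the family $z_{j+1}$ equals $W^{m\tau_j}z_j$ plus the changes in the local directions. Lemma 1(b) and $\kappa\sqrt\theta\le\delta$ therefore yield
$$
\zeta_{j+1}\le\tfrac12\zeta_j+C\tau_j\big(\kappa a\|\bar z_{x,j}\|+\kappa\|\bar z_{y,j}\|+\|\bar z_{v,j}\|\big).\tag{17}
$$

*Step 2: the residuals.* For $j<J$, we have $\bar u_{j+1}-\bar u_j=-\frac{\tau_j}8(a\bar z_{x,j},\bar z_{y,j},\bar z_{v,j})$. Let $H=\frac18\nabla^2_{22}f(\bar x_1,\bar y_1)$. Its spectrum lies in $[1/(8\kappa),1/8]$, so Theorem 1 applies to it. Along the mean trajectory, $\nabla_{22}^2f$ differs from $8H$ by at most $\sqrt\delta/\kappa$.

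We expand $g_{y,j+1}-g_{y,j}$ by integrating along the segment from $\bar u_j$ to $\bar u_{j+1}$. The difference $g_{v,j+1}-g_{v,j}$ equals $\nabla^2_{22}f(\bar x_j,\bar y_j)(\bar v_{j+1}-\bar v_j)$, up to $O(\kappa)$ times the change in $(\bar x,\bar y)$. With (15), we obtain $g_{\star,j+1}=(I-\tau_jH)g_{\star,j}+\tau_jq_{\star,j}$ for $\star=y,v$, where
$$
\begin{aligned}
\kappa^4\|q_{y,j}\|&\lesssim\sqrt\delta\,Y_j+\delta(\|g_{x,j}\|+\zeta_j),\\
\kappa^2\|q_{v,j}\|&\lesssim\sqrt\delta\,Z_j+Y_j+\delta(\|g_{x,j}\|+\zeta_j).
\end{aligned}\tag{18}
$$

*Step 3: closing the estimates.* In this step, $\|\cdot\|_\tau$ includes only the terms $j\le J$. Let $Y$ and $Z$ be the $\|\cdot\|_\tau$-norms of $(Y_j)$ and $(Z_j)$, and let $X=\|g_x\|_\tau+\max_{j\le J}\zeta_j$. Apply (4) with $q_j=0$ for $j\ge J$. This gives
$$
Y\lesssim Y_1+\sqrt\delta\,Y+\delta X,\qquad Z\lesssim Z_1+\sqrt\delta\,Z+Y+\delta X.
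$$
By (15) and the Cauchy–Schwarz inequality,
$$
\sum_{j\le J}\tau_ja\|\bar z_{x,j}\|\lesssim\frac{\delta X}{\kappa^3},\qquad\sum_{j\le J}\tau_j\|\bar z_{y,j}\|\lesssim\frac{Y+\delta X}{\kappa^2},\qquad\sum_{j\le J}\tau_j\|\bar z_{v,j}\|\lesssim Z+\delta X.\tag{19}
$$
Now (17), (19) and Lemma 1(a),(c) give
$$
\max_{j\le J}\zeta_j\lesssim\zeta_1+Y+Z+\delta X,\qquad\|g_x-\nabla\Phi(\bar x_1)\|_\tau\lesssim Y+Z+\delta X.\tag{20}
$$
In particular, $X\lesssim G+\zeta_1+Y+Z+\delta X$. For small $\delta$, absorbing terms yields
$$
X\lesssim G+E,\qquad Y\lesssim Y_1+U,\qquad Z\lesssim Y_1+Z_1+U.\tag{21}
$$

The sums in (19) include the gap after snapshot $J$. Throughout that gap, the unprojected states (16) therefore have $(\bar x,\bar y)$ within $C(E+U)/\kappa^2$ of $(\bar x_1,\bar y_1)$, and every agent has $\|v\|\le\kappa+C(E+U)$. Since $E+U\lesssim\delta^{3/4}\kappa$ and $r\ge2\kappa$, this proves $(\mathrm H_{J+1})$.

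*Step 4: conclusion.* Now (17) and (18) hold for all $j\le N$, and (19)–(21) hold with $J=N$. The second inequality in (4) gives
$$
Y_{N+1}\le\tfrac14Y_1+C(\sqrt\delta\,Y+\delta X),\qquad Z_{N+1}\le\tfrac14Z_1+C(\sqrt\delta\,Z+Y+\delta X).
$$
Together with (17), (19) and (21), these prove (13).

By (15), (20) and (21), we have $\bar x_{N+1}=\bar x_1-\gamma(\nabla\Phi(\bar x_1)+e)$ with $\|e\|\lesssim E+\delta G$. Since $\kappa^3\gamma\lesssim\delta$, the descent lemma gives (14). The last assertion follows from Lemma 1(a), the deviation bound in Step 1, and (19)–(21). ∎

### 4) Proof of Theorem 2

The system (13) is triangular. For a small absolute constant $c_0>0$, the quantity $\mathcal E=Y_1+c_0Z_1+c_0^2\zeta_1\asymp E$ therefore satisfies $\mathcal E^+\le\frac23\mathcal E+CU$, where $+$ refers to the next period. For small $\delta$, this gives
$$
\mathcal E^+\le\tfrac34\mathcal E+C\delta G,\qquad(\mathcal E^+)^2\le\tfrac34\mathcal E^2+C\delta^2G^2.\tag{22}
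$$
Define the Lyapunov function $\mathcal L=\Phi(\bar x_1)-\Phi^*+C_1\gamma\mathcal E^2$. Choose $C_1$ large and then $\delta$ small. By (14) and (22),
$$
\mathcal L^+\le\mathcal L-\gamma\big(\tfrac14G^2+\mathcal E^2\big).\tag{23}
$$

Initially, $\mathcal E\le E_0/\delta\le\delta\kappa$ and $\mathcal L\le2\kappa$. As long as $\mathcal L\le2\kappa$, Lemma 1(d) gives $G\le5\kappa$. The first inequality in (22) then preserves the bound $\mathcal E\le(1+20C)\delta\kappa$, which implies $E\le\delta^{3/4}\kappa$ for small $\delta$. By induction, Lemma A.5 and (23) hold in every period.

Fix $\delta$. A period has $mT$ iterations, each contributing $O(G^2+\mathcal E^2)$ to (5). Telescoping (23) bounds the whole sum by $O(mTV_0/\gamma)=O(m\kappa^4V_0)$. Finally, the first $K$ iterations meet at most $1+K/(mT)$ periods, and each period has $N\lesssim\sqrt\kappa$ snapshots. ∎

### 5) Proof of Theorem 3

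Give all agents the same functions and starting point, and take $t^0=0$. Then (2) reduces to a single agent with $t^k=d^k$. Put $b=\max\{\beta,\eta\}$.

For a schedule, let $\tau_1,\dots,\tau_{N_K}$ now denote the gaps between snapshots, truncated at time $K$, so that $\sum_j\tau_j=K$. Suppose that $D$ is linear, the projection is inactive, and $-\Gamma D(u^0)=\nu u^0$. Then
$$
u^K=\prod_j(1+\tau_j\nu)\,u^0\ \ \text{for a schedule},\qquad\mathbb Eu^K=(1+\nu)^Ku^0\ \ \text{for the coin}.\tag{24}
$$
The second identity holds because the coin makes $z^k$ conditionally unbiased.

In Steps 2–5 we start at distance $O(\epsilon)$ from an equilibrium with $\|v\|<r$, divide (6) by $\epsilon^2$, and let $\epsilon\to0$ with $K$ fixed. There are finitely many bit patterns up to time $K$. Hence the projection is inactive for small $\epsilon$, and expectations pass to the limit.

**Step 1: the upper-level stepsize cannot be small.** Take $F=\mu_0x^2/2$ and $f=y^2/2$, with $\mu_0=1/(2\alpha K)$ and $K$ large. Start at a small $x^0>0$ with $y^0=v^0=0$, so $E_0=0$. Under a schedule, each of the first $K$ iterations decreases $x$ by at most $x^0/(2K)$. Under the coin, (24) applies. In both cases, $\mathbb Ex^k\ge x^0/2$ for $k\le K$. Now (6) gives $K\mu_0^2/4\le\mathcal C\mu_0/2$, that is,
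$$\mathcal C\ge1/(4\alpha).\tag{25}$$

**Step 2: lower-level stability limits skipping.** For $\lambda\in[\sigma,1/2]$, take
$$
(F,f)=\begin{cases}\big(\tfrac14x^2+\tfrac14\sin x\sin y,\ \ \tfrac\lambda2y^2\big)&\text{if }b=\beta,\\[2pt]\big(\tfrac14x^2,\ \ \tfrac\lambda2y^2-\tfrac14xy\big)&\text{otherwise}.\end{cases}
$$
Both problems satisfy Assumption 1 and have $\Phi(x)=x^2/4$. Let $w$ stand for $y$ in the first case and for $v$ in the second. In the limit, $D_x=x/2+w/4$ and $D_w=\lambda w$.

Start at $(x,w)=\epsilon(1,4b\lambda/\alpha-2)$, with the third variable equal to zero. This is an eigenvector of the $(x,w)$-system with $\nu=-b\lambda$. By (6), the rescaled limit satisfies
$$
\mathbb E\sum_k(x^k)^2\le M,\tag{26}
$$
where $M<\infty$ does not depend on $\lambda$.

*The coin.* Take $\lambda=1/2$. Let $m_j$ be the mean of $x$ at the $j$th snapshot, so $m_1=1$, and put $m_0=0$. Each gap has mean $1/p$ and is independent of the past. Hence
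$$
m_{j+1}=\Big(1-\frac b2\Big(\frac2p-1\Big)\Big)m_j+\frac b2\Big(\frac1p-1\Big)m_{j-1}.
$$
The characteristic polynomial is positive at $1$ and nonpositive at $0$. At $-1$ it equals $2-\frac b2(\frac3p-2)$. If $b>4p$, it has one root below $-1$ and one in $[0,1)$. Since $m_0=0$ and $m_1=1$, both roots contribute, so $(m_j)$ is unbounded. This contradicts (26), and therefore
$$b\le4p.\tag{27}$$

*A schedule.* Here $x^K=P(\lambda):=\prod_j(1-b\tau_j\lambda)$. If $b\ge6$, then $|P(1/2)|\ge\prod_j(1+\tau_j)>K$, contradicting (26). Hence $b<6$.

Expand $P$ in the orthonormal Chebyshev polynomials for the arcsine probability measure $\varpi$ on $[\sigma,1/2]$. The affine map of this interval onto $[-1,1]$ sends $-\sigma$ to a point of modulus at most $1+10\sigma$. There the orthonormal polynomial of degree $i$ has modulus at most $\sqrt2e^{5i\sqrt\sigma}$. By the Cauchy–Schwarz inequality,
$$
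P(-\sigma)^2\le2(K+1)e^{10N_K\sqrt\sigma}\int P^2\,d\varpi.
$$
Take logarithms and expectations. Jensen's inequality and (26) give
$$
2\,\mathbb E\sum_j\log(1+b\sigma\tau_j)\le10\sqrt\sigma\,\mathbb EN_K+\log\big(2(K+1)M\big).\tag{28}
$$

**Step 3: examples with curvature of order $\kappa^3$.** Fix a smooth nondecreasing function $\chi$ with $\chi(t)=t$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. Fix a smooth function $\varphi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $s=2\sigma$. For $R\ge1$, let $\varrho=\epsilon R/(2s)$. With $x\in\mathbb R$ and $y\in\mathbb R^2$, define
$$
F=y_2,\qquad f=\tfrac s2\|y\|^2-\tfrac12xy_1-\Psi(y),
$$
$$
\Psi(y)=\tfrac{c_1}2\sigma^3\chi(y_2/\sigma)\chi(y_1/\sigma)^2-c_1y_2y_1^2\,\varphi(y_1/\varrho)\varphi(y_2/\varrho).
$$
We also allow $R=0$, in which case every term containing $\varphi$ is omitted. We have $\|\nabla^2\Psi\|\lesssim c_1(\sigma+\varrho)$ and $\|\nabla^3\Psi\|\lesssim c_1$. Thus Assumption 1 holds for a small absolute constant $c_1>0$ and all small $\epsilon$.

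Let $\psi(t)=c_1t^2(\frac12-\varphi(2st/R))$. Where $y_1=O(\epsilon)$ and $y_2=O(\epsilon^2)$, we have $\Psi=y_2\epsilon^2\psi(y_1/\epsilon)$. With $\psi$ and its derivatives evaluated at $y_1/\epsilon$, the directions there are
$$
\begin{aligned}
D_x&=v_1/2,\\
D_y&=(sy_1-x/2-\epsilon\psi'y_2,\ \ sy_2-\epsilon^2\psi),\\
D_v&=(sv_1-\psi''y_2v_1-\epsilon\psi'v_2,\ \ sv_2-1-\epsilon\psi'v_1).
\end{aligned}
$$
Start with $y_2=0$, $v_2=1/s=\kappa/2$ and $(x,y_1,v_1)$ equal to $\epsilon$ times a fixed vector. Up to time $K$, both $y_2$ and $v_2-1/s$ remain $O(\epsilon^2)$. Therefore $(x,y_1,v_1)/\epsilon$ converges to the trajectory of the unprojected algorithm for
$$
D(x,y,v)=\big(v/2,\ \ sy-x/2,\ \ sv-\psi'(y)/s\big).\tag{29}
$$

Apply Lemma 1(c) at the rescaled point where the last two components of (29) vanish. It shows that $\nabla\Phi(\epsilon x)/\epsilon\to\psi'(x/(2s))/(2s^2)$, locally uniformly in $x$. With $\mu=c_1/(4s^3)\asymp\kappa^3$, this limit equals
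$$
-\mu x\ \ \text{for }|x|\le R,\qquad\mu x\ \ \text{for }|x|\ge2R.\tag{30}
$$
Finally, $s\Phi=sy_2^*=\partial_2\Psi(y^*)$, and $-C\varrho^2\le\partial_2\Psi(y)\le Cy_1^2$ everywhere. Since $y_1^*(\epsilon x)=\epsilon x/(2s)+O(\epsilon^2)$, a start at $\epsilon x$ satisfies
$$
\limsup_{\epsilon\to0}\Delta_0/\epsilon^2\lesssim\mu(x^2+R^2).\tag{31}
$$
The ratio $E_0/\epsilon$ has a finite limit, determined by the value of (29) at the start.

**Step 4: the stepsizes must be separated.** Take $R=0$. Then (29) is linear, and the eigenvalues of $-\Gamma D$ solve
$$\nu(\nu+\beta s)(\nu+\eta s)=-\alpha\mu\beta\eta s^2.$$
Every eigenvector has a nonzero $x$-component. If $\alpha\mu\ge(\beta+\eta)s$, the Routh–Hurwitz criterion gives a root with $\operatorname{Re}\nu\ge0$. By (24), starting from the real or the imaginary part of its eigenvector makes $\mathbb E\sum_k(x^k)^2$ infinite. This contradicts (6), (30) and (31). Hence $\alpha\mu<2bs$, and (25) gives
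$$
b\gtrsim\alpha\kappa^4\gtrsim\kappa^4/\mathcal C.\tag{32}
$$
With (27), this proves part (b). With $b<6$, it proves $\mathcal C\gtrsim\kappa^4$ in part (a).

**Step 5: the gaps cannot be too long.** Consider a schedule and $R\ge1$. On the region $|y|\le R/(2s)$, the system (29) is linear and independent of $R$. It has an eigenvalue $\nu>0$, which solves
$$\nu(\nu+\beta s)(\nu+\eta s)=\alpha\mu\beta\eta s^2.$$
Start at the corresponding eigenvector with $x=1$. Its $y$-component is $\beta/(2(\nu+\beta s))\in(0,1/(2s))$.

Let $\hat x^k$ be the increasing sequence given by (24) for this eigenvalue. Write $k=k_j+i$, where $k_j$ is the time of snapshot $j$ and $1\le i\le\tau_j$. Then $\hat x^k=(1+i\nu)\hat x^{k_j}\le e^{\nu K}$. If $R\ge\hat x^{k_j}$, the first $j$ snapshots lie in the linear region, so $x^k=\hat x^k$. By (30), the limiting hypergradient at time $k$ has modulus $\mu\hat x^k$ for every $R$ in
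$$
I_k=[\hat x^{k_j},\hat x^k/2]\cup[\hat x^k,2\hat x^k]\subset[1,2e^{\nu K}],
$$
where the first interval may be empty. Hence (6) and (31) give, for every $R\ge1$,
$$
\mathbb E\sum_{k=1}^K\mathbf 1\{R\in I_k\}\,\mu^2(\hat x^k)^2\le C\mathcal C\mu R^2+M',\tag{33}
$$
where $M'<\infty$ comes from $\mathcal C'E_0^2$ and depends on neither $R$ nor $K$.

We now average over $R$. Direct integration gives
$$
\int_{I_k}\frac{(\hat x^k)^2}{R^3}\,dR=\frac38+\frac12\big((1+i\nu)^2-4\big)_+\ge\frac3{32}(1+i\nu)^2\ge\frac38\,i\nu.
$$
Multiply (33) by $\mu^{-2}R^{-3}$ and integrate over $[1,2e^{\nu K}]$. Summing over $i\le\tau_j$ yields
$$
\nu\,\mathbb E\sum_j\tau_j^2\lesssim\frac{\mathcal C}\mu(\nu K+1)+\frac{M'}{\mu^2}.\tag{34}
$$

**Step 6: conclusion.** Put $\Lambda=C_2\mathcal C/\kappa^3$, with $C_2$ a large absolute constant. By (32), $b\sigma\ge1/\Lambda$. By (34), $\mathbb E\sum_j\tau_j^2\le\Lambda K$ for all large $K$. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$,
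$$
\mathbb E\sum_j\log(1+b\sigma\tau_j)\ge\frac K\Lambda-\frac{\Lambda K}{2\Lambda^2}=\frac K{2\Lambda}.
$$
Insert this into (28), divide by $K$, and let $K\to\infty$. We obtain $p\ge\sqrt\kappa/(10\Lambda)$, that is, $p\,\mathcal C\gtrsim\kappa^{7/2}$. ∎
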